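# Knapsack problems with rescaled *S*-curves: how returns to size determine complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dividing a budget among $N$ instruments whose return functions $c_i^p f(a/c_i)$ share one *S*-shape $f$ and differ in the size $c_i$. For logistic and Hill shapes with rational parameters, we show that for every fixed rational $p\ne1$ the problem can be solved to $L$ bits of accuracy in time polynomial in the input length and $L$. For $p=1$ it is NP-hard. For more general shapes, under regularity and tail conditions, three slopes of $f$ determine an interval of exponents. The problem is NP-hard in the interior of this interval and polynomially solvable outside the interval; its endpoints are left open unless they equal one. For smooth shapes we also give an algorithm with exponent $O(1/\eta)$ for all instances whose efficiencies are $\eta$-separated relative to their sizes. This exponent is optimal for that class under the exponential time hypothesis.

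*Keywords:* Non-linear programming; Knapsack problem; Computational complexity; Marketing

## 1. Introduction and motivation

A firm that divides an advertising budget among markets often fits the same response model in all of them. It selects an *S*-shaped function $f$, such as a logistic curve or the Hill curve $x^\nu/(1+x^\nu)$ used by Little [11], and stretches it to suit each market. Investing $a$ dollars in market $i$ then returns $r_if(a/c_i)$, where $c_i$ is the size of the market and $r_i$ is the height of its curve.

Ağralı and Geunes [1] proved that budget allocation with general *S*-curves is NP-hard. They also gave a polynomial method for curves that are identical or differ by additive constants. We ask what happens when the curves differ by *scale*. The simplest relation between height and size is $r_i=c_i^p$. Large markets earn more per dollar when $p>1$, and small markets do when $p<1$.

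There are good reasons to expect hardness. The instruments have different natural investment levels, which must be fitted into the budget. The curves also cannot be ranked by dominance: for a Hill shape and $0<p<\nu$, any two curves of different sizes cross. For steep ramps, which imitate the 0–1 knapsack problem, we confirm this expectation. For logistic and Hill shapes, however, **the problem is NP-hard for $p=1$ and polynomially solvable for every other fixed rational $p$.**

One criterion explains both facts. Normalize $f$ so that the line $y=x$ touches it from above at $x=1$, and set

$$p_-=\max\{f'_+(0),\,f'_+(1)\},\qquad p_+=f'_-(1), \tag{1}$$

where $f'_-$ and $f'_+$ are the one-sided derivatives. Under a regularity condition that logistic, Hill and rational piecewise polynomial shapes satisfy, we prove the following.

- The problem is NP-hard if $p_-<p<p_+$ or $p=1$.
- It is polynomially solvable if $p<p_-$.
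- It is polynomially solvable if $p>p_+$, provided that $f$ satisfies a tail condition or the sizes have bounded ratio.

A corner at the point of contact thus produces a range of hard exponents, and differentiability there shrinks the range to one point. The positive results need only a one-sided version of the power law.

Section 2 discusses earlier work. Section 3 formulates the problem and describes its optimal solutions. Section 4 turns this description into an algorithm, Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Literature review

Ginsberg [8] studied allocation among convex–concave production functions, mainly in the identical case. Freeland and Weinberg [7] replaced each curve by its concave envelope, which is determined by the tangent from the origin. Ağralı and Geunes [1] extended Ginsberg's observation that at most one instrument need lie in the convex part of its curve, and we use this result throughout. Their polynomial method assumes that a certain system of optimality equations has at most one solution. For the integer problem they also gave a fully polynomial approximation scheme.

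Srivastava and Bullo [14] obtained constant-factor approximations for sigmoid utilities and a linear-time method for identical curves. Fravel et al. [6] reduced the identical antisymmetric case to a constant number of candidates. Udell and Boyd [15] developed a branch-and-bound method for sums of sigmoids. The approximation methods with fully polynomial guarantees take time polynomial in the reciprocal of the error. Our goal is time polynomial in its logarithm, as Hochbaum [10] achieved for concave returns.

Two ideas from elsewhere enter our proofs. The first is that an optimal knapsack solution is close to the greedy one, as in the core of Balas and Zemel [2] and the proximity bounds of Eisenbrand and Weismantel [5]. Lemma 2 is an exchange argument of this kind. The second is that many smooth activities can jointly absorb a budget imbalance at little cost. Dey and Xu [4] showed that smoothness makes the duality gap of separable problems vanish asymptotically. We use absorption to determine which instruments an exactly optimal solution funds.

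Relative to this work, we contribute polynomial algorithms for families of crossing *S*-curves, a hardness criterion in terms of the shape, and matching bounds on the exponent for smooth shapes with separated efficiencies. We know of no earlier classification of this kind.

## 3. Problem description, formulation, and solution properties

A *shape* is a bounded, non-decreasing, Lipschitz function $f$ on $[0,\infty)$ with the following properties:

- $f(0)=0$;
- $f$ is convex on $[0,\beta]$ and concave on $[\beta,\infty)$ for some $\beta>0$;
- $f(x)/x$ has a unique maximizer $t>0$.

Replacing $f(x)$ by $f(tx)/f(t)$ only changes the units of budget and return, so we assume $t=f(t)=1$. Then $\beta\le1$ and $f(x)\le x$. The ratio $f(x)/x$ is non-decreasing on $(0,1]$ and non-increasing on $[1,\infty)$, and $p_-\le1\le p_+$. Let the integer $\Lambda$ be a Lipschitz constant of $f$.

Given a budget $A>0$, sizes $c_i>0$ and heights $r_i>0$, we consider

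$$\textbf{[KPS]}\qquad \text{Maximize }\sum_{i=1}^N r_if(a_i/c_i)\quad\text{subject to }\sum_{i=1}^N a_i\le A,\quad a_i\ge0 .$$

We write [KPS$(f,p)$] for the case $r_i=c_i^p$, where $f$ and the rational number $p$ are fixed.

The *intensity* of instrument $i$ is $x_i=a_i/c_i$. Its *efficiency* is $e_i=r_i/c_i$, which is its best return per dollar and is attained at intensity one. We call $i$ *unfunded* if $x_i=0$, *partial* if $0<x_i<\beta$, and *active* if $x_i\ge\beta$. The set of active instruments is denoted by $S$.

The power law splits into two one-sided conditions:

$$(\mathrm H_p)\quad r_i/r_j\ge(c_i/c_j)^p\ \text{ whenever }c_i\ge c_j;$$

$$(\mathrm L_p)\quad r_i/r_j\le(c_i/c_j)^p\ \text{ whenever }c_i\ge c_j.$$

For $\eta>0$, we call an instance *$\eta$-separated* if

$$|\log(e_i/e_j)|\ge\eta\,|\log(c_i/c_j)|\quad\text{for all }i,j. \tag{2}$$

Both $(\mathrm H_p)$ with $p>1$ and $(\mathrm L_p)$ with $p<1$ imply (2) with $\eta=|p-1|$. In this section all instances are separated, so instruments of equal efficiency are identical. We index them so that $e_1\ge\dots\ge e_N$.

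Some optimal solution has at most one partial instrument [1, Theorem 3], because the return is convex in the amount transferred between two partial instruments. We may also arrange that, among identical instruments, the investment is non-increasing in the index. We call an optimal solution with both properties *regular*.

An *inversion* is a pair $(i,j)$ with $i<j$ and $a_i=0<a_j$. In a regular solution, every inversion has $e_i>e_j$.

### 3.1. General shapes

Throughout this subsection, assume that

$$\text{(a) } p<p_-\text{ and }(\mathrm L_p)\text{ holds},\qquad\text{or}\qquad\text{(b) } p>p_+\text{ and }(\mathrm H_p)\text{ holds},$$

and put $\eta=|p-1|$. Sizes are non-decreasing in the index in case (a) and non-increasing in case (b). We first rule out inversions between similar instruments.

**Lemma 1.** *There is $\delta\in(0,1)$, depending only on $f$ and $p$, such that every inversion $(i,j)$ of a regular solution satisfies $|\log(c_i/c_j)|>\delta$ or $|x_j-1|>\delta$.*

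**Proof.** Put $u=c_i/c_j$ and $x=x_j$. In both cases $r_i\ge r_ju^p$. We exhibit an improvement whenever $u$ and $x$ are close enough to one.

Let $\varphi(y)=f(y)/y^p$. Almost everywhere, $\varphi'(y)$ has the sign of $yf'(y)-pf(y)$, whose one-sided limits at $y=1$ are $f'_\pm(1)-p$. Moving all of $a_j$ to instrument $i$ replaces the return $r_jx^p\varphi(x)$ by at least $r_jx^p\varphi(x/u)$.

If $p>p_+$, then $u>1$ and $\varphi$ is strictly decreasing near one. If $p<f'_+(1)$, then $u<1$ and $\varphi$ is strictly increasing near one. In either case the move is an improvement.

It remains to treat $p<f'_+(0)$, where $u<1$. Fund $i$ at intensity $x$ and leave the remaining money with $j$, whose intensity becomes $(1-u)x\le\beta$. By convexity and $x\ge f(x)$, the two instruments now return at least

$$r_jf(x)\,\bigl[u^p+f'_+(0)(1-u)\bigr].$$

The bracket exceeds one for $u$ near one, since $(1-u^p)/(1-u)\to p$. ∎

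Any remaining inversion loses a fixed fraction of the return per dollar. A large number of such inversions can be repaired together.

**Lemma 2.** *For every $R\ge1$ there is $M=M(f,p,R)$ with the following property. In a regular solution, let $B$ be a set of non-partial instruments whose sizes lie within a factor $R$ of one another. Then $S\cap B$ differs from an initial segment of $B$ in fewer than $2M$ elements.*

**Proof.** Define $\gamma\in(0,1)$ and $M$ by

$$1-\gamma=\max\Bigl\{\exp(-\eta\delta),\ \frac{f(1-\delta)}{1-\delta},\ \frac{f(1+\delta)}{1+\delta}\Bigr\},\qquad M=\Bigl\lceil\frac{R(2+1/\gamma)}{\beta}\Bigr\rceil .$$

Choose the unit of money so that the sizes in $B$ lie in $[1,R]$. Let $B_0$ consist of the first $|S\cap B|$ members of $B$, and put $P=B_0\setminus S$ and $Q=(S\cap B)\setminus B_0$. Then $|P|=|Q|$, and every pair in $P\times Q$ is an inversion. Suppose that $|P|\ge M$, and let $i$ be a least efficient member of $P$.

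By Lemma 1 and (2), each $j\in Q$ returns $e_jf(x_j)/x_j\le(1-\gamma)e_i$ per dollar.

Each $j\in Q$ also satisfies $\beta\le a_j<2R$. The lower bound holds because $j$ is active. If the upper bound failed, we could move $c_i$ dollars from $j$ to $i$ while keeping $x_j\ge1$. The slopes of $f$ beyond one are at most one, so the loss would be at most $e_jc_i$, which is less than the gain $e_ic_i$.

Now close members of $Q$ one at a time until the released amount $b$ reaches $R/\gamma$. This is possible because $\beta M\ge R/\gamma$. At that point

$$b<R/\gamma+2R\le M\le\sum_{l\in P}c_l .$$

Fund members of $P$ at intensity one until the next one does not fit within $b$. This spends more than $b-R\ge(1-\gamma)b$, and so gains more than $(1-\gamma)e_ib$. The loss was at most $(1-\gamma)e_ib$, contradicting optimality. ∎

To handle sizes that range over many orders of magnitude in case (b), we use a tail condition:

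$$(\mathrm T)\qquad\text{for some }K_0,\quad 0<f'_+(x)\le K_0f'_+(x+1)\quad\text{for all }x\ge\beta .$$

**Theorem 1.** *Assume (a), or assume (b) and (T). There is $D=D(f,p)$ such that, in every regular solution, $S$ differs from an interval of consecutive indices in at most $D$ elements. In case (b), condition (T) may be replaced by a bound on $\max_ic_i/\min_ic_i$, on which $D$ then depends.*

**Proof.** Suppose that $S\neq\emptyset$, and let $l$ and $m$ be its first and last members. It suffices to find a constant $R$ such that every unfunded $i$ with $l<i<m$ has size within a factor $R$ of $c_m$.

Indeed, let $B$ consist of the non-partial instruments in $\{l,\dots,m\}$ with size within a factor $R$ of $c_m$. Since sizes are monotone in the index, every other non-partial instrument in this range is active and precedes $B$. Lemma 2 then gives the theorem with $D=2M$, allowing one element for the partial instrument.

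If the sizes have bounded ratio, $R$ is given. Otherwise, fix an unfunded $i$ with $l<i<m$.

In case (a), $c_i\le c_m$. If $c_i\le\beta c_m$, we can move $c_i$ dollars from $m$ to $i$, so optimality gives $e_i\le\Lambda e_m$. By (2), $R=\max\{1/\beta,\Lambda^{1/\eta}\}$ suffices.

In case (b), $c_l\ge c_i\ge c_m$. A small transfer from $m$ to $l$ cannot help, so $e_lf'_+(x_l)\le\Lambda e_m$. If $x_l<\beta+1$, this gives

$$e_i\le e_l\le\Lambda e_m/f'_+(\beta+1).$$

If $x_l\ge\beta+1$, move $c_i$ dollars from $l$ to $i$. The intensity of $l$ falls by at most one, so optimality and (T) give

$$e_i\le e_lf'_+(x_l-1)\le K_0\Lambda e_m .$$

In both situations $e_i/e_m$ is bounded by a constant, and by (2) so is $c_i/c_m$. ∎

### 3.2. Smooth shapes

The bound $D$ above grows quickly as $p$ approaches one. For smooth shapes, a different argument gives a much smaller bound and needs only (2).

We call $f$ *smooth* if it is twice continuously differentiable on $(0,\infty)$ with $f'>0$ and $f''(1)<0$, and if $-f''/f'$ is bounded above. A smooth shape satisfies (T) and has $p_-=p_+=1$.

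Fix $K\ge1/\beta$ such that $-f''/f'\le K$ and $f'(K)\le1/2$. For $0\le v$ we have $f'(x+v)\ge f'(x)\exp(-Kv)$, and for $0\le v<x$ we have $f'(x-v)\le f'(x)\exp(Kv)$. Integrating gives

$$f(x+u)-f(x)\ge f'(x)(u-Ku^2)\qquad\text{for }x\ge\beta,\ |u|\le1/K. \tag{3}$$

**Theorem 2.** *Let $f$ be smooth and let the instance be $\eta$-separated, with $\eta\le1$. In a regular solution, put $C=\sum_{l\in S}c_l$ and $\theta=\eta/(12K^2)$. Call an instrument small if its size is at most $\theta C$. Then no inversion consists of two small instruments, and fewer than $1/\theta$ active instruments are not small.*

**Proof.** The second claim follows from the definition of $C$. For the first, suppose that $(i,j)$ is an inversion of small instruments. Put $x=x_j$ and $\tau=2K^2\theta=\eta/6$. By optimality, all funded instruments have the same marginal return $\lambda=e_lf'(x_l)>0$.

The set $S\setminus\{j\}$ has total size $C'\ge C/2$. Given $b$ with $|b|\le\theta KC$, add $b/C'$ to the intensity of each of its members. Their spending changes by $b$. Since $|b|/C'\le1/K$, inequality (3) shows that their return changes by at least

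$$\lambda\,(b-Kb^2/C')\ \ge\ \lambda\,(b-\tau|b|). \tag{4}$$

We use (4) to balance the budget in three moves.

First, fund $i$ at intensity one, taking $b=-c_i$. Optimality gives $e_i\le(1+\tau)\lambda$. Hence $f'(x)=\lambda/e_j>1/2$, and so $x<K$.

Second, close $j$, taking $b=c_jx$. Optimality gives the first inequality in

$$(1-\tau)\lambda x\le e_jf(x)\le e_jx<e_ix\le(1+\tau)\lambda x. \tag{5}$$

It follows that $\log(e_i/e_j)\le\log\frac{1+\tau}{1-\tau}\le3\tau$. By (2), $|\log(c_i/c_j)|\le1/2$, so $c_j\le2c_i$.

Third, close $j$ and fund $i$ at intensity $x$, taking $b=(c_j-c_i)x$. Write $G=c_i(e_i-e_j)f(x)>0$. By (4) and (5), the total return changes by at least

$$G+(c_i-c_j)\bigl(e_jf(x)-\lambda x\bigr)-\tau\lambda x|c_i-c_j|\ \ge\ G-2\tau\lambda x|c_i-c_j| .$$

On the other hand, (2), (5) and $c_j\le2c_i$ give

$$G\ge c_ie_jf(x)\log\frac{e_i}{e_j}\ge(1-\tau)\lambda x\,\eta\,\frac{|c_i-c_j|}{2}\ge\frac52\,\tau\lambda x|c_i-c_j| .$$

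The return therefore increases by at least $G/5$, a contradiction. ∎

## 4. Polynomially solvable cases

Optimal solutions of [KPS] may be irrational. We say that an algorithm *solves* [KPS] if, given rational data of length $n$ and an integer $L$, it returns a feasible allocation whose value is within $2^{-L}$ of the optimum. Polynomial time means time polynomial in $n+L$. The optimal value is Lipschitz in the data, so irrational quantities such as $c_i^p$, or the normalized budget, can be replaced by rationals of polynomial length.

Let $\psi(s)=\sup_{x\ge\beta}\{f(x)-sx\}$ for $0\le s\le\Lambda$. We call a shape *tame* if it satisfies three conditions.

- **(C1)** The normalizing constants, $\beta$, and the values of $f$ can be computed to $L$ bits in polynomial time.
- **(C2)** Piecewise polynomials with rational data, within $2^{-L}$ of $f$ on $[0,1]$ and of $\psi$ on $[0,\Lambda]$, can be computed in time polynomial in $L$.
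- **(C3)** For some $h$, we have $x-f(x)\ge d^h$ whenever $0<d\le1/2$ and $x$ is at distance at least $d$ from $\{0,1\}$.

Condition (C3) is used only in Section 5. The Appendix shows that all semialgebraic shapes defined over the rationals are tame. It also shows that logistic and Hill shapes with rational parameters are both tame and smooth.

Knowing $S$ and the partial instrument still leaves a non-concave problem. We solve it without restricting the number of its stationary points.

Let $F(x)=f(x)$ for $x\ge\beta$, and $F(x)=f(\beta)-\Lambda(\beta-x)$ for $x<\beta$. Then $F$ is concave and $F\le f$. For a set $S$ and an index $j\notin S$, which may be absent, define

$$\textbf{[KPS}(S,j)\textbf{]}\qquad\text{Maximize }\ r_jf(a_j/c_j)+\sum_{i\in S}r_iF(a_i/c_i)$$

over feasible allocations that vanish outside $S\cup\{j\}$ and have $a_j\le c_j$. This objective never exceeds the true return. Its maximum equals the optimum of [KPS] when $S$ and $j$ are the active set and the partial instrument of a regular solution.

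**Lemma 3.** *For a tame shape, [KPS$(S,j)$] can be solved in polynomial time.*

**Proof.** Set $\psi(s)=\psi(\Lambda)$ for $s>\Lambda$. Then $\psi(s)=\sup_{x\ge0}\{F(x)-sx\}$ for all $s\ge0$. By concave duality, the best value with $a_j=a$ is

$$\Phi(a)=\min_{0\le\lambda\le\Lambda e_1}\Bigl\{r_jf(a/c_j)+\lambda(A-a)+\sum_{i\in S}r_i\psi(\lambda/e_i)\Bigr\},\qquad0\le a\le\min\{A,c_j\}.$$

By (C2), we can approximate the expression in braces uniformly, within $2^{-L}/10$, by a piecewise polynomial $\widetilde G(a,\lambda)$. Its degree, number of pieces and coefficient lengths are polynomial in $n+L$.

For a rational number $z$ and a rational interval $I$, consider the statement

$$\exists a\in I\ \ \forall\lambda\in[0,\Lambda e_1]:\quad\widetilde G(a,\lambda)\ge z .$$

This is a first-order sentence over the reals in two variables. Sentences with a fixed number of variables can be decided in time polynomial in the number, degree and coefficient length of their polynomials [13].

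We bisect first on $z$ and then on $I$. Since $\Phi$ is Lipschitz, polynomially many steps yield a rational $a$ with $\Phi(a)\ge\max\Phi-2^{-L}/2$. With $a_j=a$ fixed, or with $j$ absent, it remains to maximize a Lipschitz concave function over a simplex. The ellipsoid method does this to the required accuracy in polynomial time [9]. ∎

**Algorithm 1: Solve [KPS] for rescaled curves**

1. Sort the instruments by efficiency.
2. List all pairs $(S,j)$ permitted by Theorem 1, or by Theorem 2 for a smooth shape.
3. Solve [KPS$(S,j)$] for each pair, to accuracy $2^{-L}/2$.
4. Evaluate the resulting allocations to accuracy $2^{-L}/4$ and return the best.

**Theorem 3.** *Let $f$ be tame.*

*(i) For fixed $p$, Algorithm 1 solves in polynomial time all instances satisfying the hypotheses of Theorem 1.*

*(ii) If $f$ is smooth and $\eta\le1$, it solves all $\eta$-separated instances in time $(N+1)^{12K^2/\eta+3}\,(n+L)^{O(1)}$.*

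**Proof.** By Lemma 3, it suffices to count the pairs. In (i), we choose an interval, at most $D$ exceptions, and the partial instrument. This gives $O(N^{D+3})$ pairs.

In (ii), the set of small instruments is determined by a size threshold, for which there are at most $N+1$ choices. The funded small instruments form an initial segment of this set, giving at most $N+1$ further choices. It remains to choose the partial instrument and fewer than $1/\theta$ other active instruments. ∎

The list in Step 2 does not depend on the budget. Theorem 3 therefore extends to the net returns of [1], in which the amount spent is subtracted from the objective. An allocation that maximizes net return also maximizes gross return for the amount it spends, so the same list suffices. In Lemma 3, we subtract $a$ and replace $\psi(\lambda/e_i)$ by $\psi((\lambda+1)/e_i)$.

## 5. NP-hard cases

Both reductions start from *$k$-SUM*: given positive integers $u_1,\dots,u_N,T\le U$, do exactly $k$ of the $u_i$ sum to $T$? This problem is NP-hard when $k\le N$ is part of the input. We write $u(J)=\sum_{i\in J}u_i$. Since $f$ is non-decreasing, we consider only allocations that spend the entire budget.

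### 5.1. Exponents between the slopes

**Theorem 4.** *Let $f$ be tame. If $p=1$ or $p_-<p<p_+$, then solving [KPS$(f,p)$] is NP-hard, even when all sizes lie in $[1,2]$.*

**Proof.** Set $c_i=1+\delta u_i$ and $A=k+\delta T$, and write $\xi=\delta U$. The rational $\delta>0$ will have polynomial length and satisfy $\xi\le1/(8N)$.

*Case $p=1$.* The return equals $A-\sum_ic_i(x_i-f(x_i))$. In a yes-instance, the value $A$ is attained.

In a no-instance, let $J=\{i:x_i>1/2\}$. Then $|A-\sum_{i\in J}c_i|\ge\delta$, whether or not $|J|=k$. Hence some $x_i$ is at distance at least $\delta/(2N)$ from $\{0,1\}$. By (C3), the return is at most $A-(\delta/2N)^h$.

*Case $p_-<p<p_+$.* By (1), there are constants $\sigma>0$ and $\omega\in(0,1/4)$ such that

$$f(x)\le(p-\sigma)x\quad(0\le x\le\omega),\qquad f(x)\le1+p(x-1)-\sigma|x-1|\quad(|x-1|\le\omega). \tag{6}$$

Let $d=\min\{\omega,1/(8N)\}$ and $\delta=\varepsilon d^h/(NU^2)$. Here we take $\omega$ rational and $h$ a positive integer, and $\varepsilon$ is a small rational constant depending on $f$ and $p$. Then $N\xi\le\varepsilon d^h$ and $N\xi^2\le\varepsilon\delta$. Also $e_i=1+O(\xi)$, and every $k$-element set $J$ satisfies

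$$\sum_{i\in J}c_i^p=k+p\delta\,u(J)+O(\varepsilon\delta). \tag{7}$$

Put $z=k+p\delta T$. In a yes-instance, funding a solution set at intensity one returns at least $z-\sigma\delta/8$.

Now consider any allocation in a no-instance. If some $x_i$ is at distance at least $d$ from $\{0,1\}$, then by (C3) the return is at most

$$(1+O(\xi))(A-d^h)\le k-d^h/2\le z-\sigma\delta/4 .$$

Otherwise, let $J$ contain the instruments with intensity within $d$ of one. Then $\bigl|A-|J|\bigr|\le N(2d+\xi)\le3/8$, so $|J|=k$. Put $y_i=a_i-c_i$ for $i\in J$ and $y_i=a_i$ for $i\notin J$. The sum $\sum_iy_i=\delta(T-u(J))$ has absolute value at least $\delta$. By (6) and (7), the return is at most

$$\sum_{i\in J}c_i^p+\sum_ie_i\bigl(py_i-\sigma|y_i|\bigr)\le\sum_{i\in J}c_i^p+p\sum_iy_i-\frac\sigma2\sum_i|y_i|\le z+O(\varepsilon\delta)-\frac{\sigma\delta}2 .$$

For small $\varepsilon$, this is at most $z-\sigma\delta/4$. In both cases of the theorem, polynomially many bits of accuracy distinguish yes-instances from no-instances. ∎

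Combining Theorems 3 and 4 gives the classification.

**Corollary 1.** *Let $f$ be tame, and suppose that (T) holds or that the ratio of sizes is bounded by a fixed constant $R\geq 2$. Then [KPS$(f,p)$] is polynomially solvable for $p\notin[p_-,p_+]$, and NP-hard for $p\in(p_-,p_+)\cup\{1\}$. If, in addition, $f$ is differentiable at one, the problem is NP-hard for $p=1$ and polynomially solvable for every other rational $p$.*

For example, the ramp that rises linearly from $(1-\omega,0)$ to $(1,1)$ is hard for $0<p<1/\omega$. Every positive exponent is therefore hard for a sufficiently steep ramp.

### 5.2. The dependence on the separation

We next show that the exponent in Theorem 3(ii) has the right order. Pătraşcu and Williams [12] proved that, under the exponential time hypothesis (ETH), $k$-SUM with $k<N^{0.99}$ and numbers of $O(k\log N)$ bits cannot be solved in time $N^{o(k)}$.

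**Theorem 5.** *Let $f$ be tame and smooth. Under ETH, no algorithm solves all $\eta$-separated instances of [KPS] in time $N^{o(1/\eta)}(n+L)^{O(1)}$. This holds even for instances satisfying $(\mathrm L_{1-\eta})$.*

**Proof.** We construct rescaled copies of $f$ that are all tangent to the line $y=a+b$. Here $b=\kappa/k$, where $\kappa>0$ is a small rational constant depending on $f$.

*The curves.* The elasticity $E(x)=xf'(x)/f(x)$ has $E(1)=1$ and $E'(1)=f''(1)<0$. For $w\in[1,5/4]$, let $X(w)$ be the solution near one of $E(X)=w/(w+b)$, and put

$$c(w)=\frac{w}{X(w)},\qquad r(w)=\frac{w+b}{f(X(w))},\qquad g_w(a)=r(w)f\bigl(a/c(w)\bigr)-a .$$

Then $g_w(w)=b$ and $g_w'(w)=0$. Differentiating, and using $X'(w)<0$, gives

$$\frac{d\log c}{dw}\ge\frac1w,\qquad\frac{d\log r}{d\log c}=\frac{w}{w+b}\le1-\frac b2. \tag{8}$$

As $b\to0$, the quantities $X(w)$, $c(w)/w$ and $r(w)/c(w)$ tend to one uniformly in $w$. Thus $g_w''$ is bounded above by a negative constant on a fixed neighborhood of $w$. Outside that neighborhood the intensity is bounded away from one, so $g_w(a)\le-\gamma a$ for a constant $\gamma>0$. Consequently there is $\sigma>0$, independent of $w$ and of all sufficiently small $b$, such that

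$$g_w(a)\le-\sigma a^2\quad(a<\tfrac12),\qquad g_w(a)\le b-\sigma\min\{(a-w)^2,1\}\quad(a\ge\tfrac12). \tag{9}$$

We take $\kappa\le\sigma/8$, so that $b\le\sigma/(4(k+1))$.

*The instance.* Let $\delta=1/(4U)$, $w_i=1+\delta u_i$ and $A=k+\delta T$. Instrument $i$ has size $c(w_i)$ and height $r(w_i)$. The return of an allocation is $A+\sum_ig_{w_i}(a_i)$. In a yes-instance, investing $w_i$ in each member of a solution set returns $A+kb$.

In a no-instance, let $J=\{i:a_i\ge1/2\}$ and $m=|J|$.

- If $m<k$, then (9) bounds the return by $A+kb-b$.

- If $m>k$, the shortfalls $s_i=\max\{w_i-a_i,0\}$, $i\in J$, are less than one and sum to at least $m-A\ge\frac34(m-k)$. By the Cauchy–Schwarz inequality,
$$\sum_{i\in J}s_i^2\ge\frac{9(m-k)^2}{16m}\ge\frac{m-k}{2(k+1)} .$$
The return is therefore at most $A+mb-2b(m-k)\le A+kb-b$.

- If $m=k$, put $y_i=a_i-w_i$ for $i\in J$ and $y_i=a_i$ otherwise. Then $\sum_iy_i=\delta(T-u(J))$ is a non-zero multiple of $\delta$, so some $|y_i|\ge\delta/N$. By (9), the return is at most $A+kb-\sigma\delta^2/N^2$.

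*Rounding.* The function $E$ can be evaluated near one using difference quotients of $f$, and $X(w_i)$ can then be found by bisection. By (8), the exact data satisfy $(\mathrm L_{1-b/2})$, and distinct sizes have logarithms at least $\delta/2$ apart. Round the data to $O(\log(NU))$ bits, treating identical instruments identically. With a suitable implied constant, this preserves half the gap between yes- and no-instances and gives $(\mathrm L_{1-b/4})$.

The resulting instance is $\eta$-separated with $\eta=\kappa/(4k)$. An algorithm with the stated running time would thus solve $k$-SUM in time $N^{o(k)}$. ∎

## 6. Concluding remarks

For *S*-curves of a common shape, the difficulty of budget allocation is governed by the slopes of the shape at the origin and at its point of contact with the tangent from the origin. When the returns to size lie outside the interval defined by these slopes, and the hypotheses of Theorem 1 hold, the active set is an interval in the size order with boundedly many exceptions. For logistic and Hill curves, this leaves constant returns to size as the only NP-hard power law, unless P = NP.

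Three questions remain open. For shapes with a corner, we have not classified the endpoint exponents $p_-$ and $p_+$ when they differ from one. We have not determined what happens for $p>p_+$ when (T) fails and the sizes have unbounded ratio. Finally, Theorem 5 concerns one-sided power laws, and exact power laws may admit a better dependence on $|p-1|$.

## Appendix. Tameness of the standard shapes

We first give a sufficient condition for (C2). Let $g$ be Hölder continuous on a compact interval and computable in polynomial time. Suppose that there are constants $\kappa,H>0$ and a finite set $Z$ of polynomial-time computable points with the following property. For each $s\notin Z$ in the interval, $g$ extends holomorphically, with modulus at most $H$, to the disc of radius $\kappa\operatorname{dist}(s,Z)$ about $s$.

On neighborhoods of $Z$ of radius $2^{-O(L)}$, approximate $g$ by constants. Cover the rest by $O(L)$ rational intervals, each of length at most $\kappa/2$ times its distance from $Z$. On each interval, interpolate at $m$ equally spaced nodes. Cauchy's estimate bounds the interpolation error by $H2^{-m}$, and errors in the node values are amplified by at most $2^m$. Taking $m=O(L)$ and computing $O(L)$ bits at each node gives the required approximation.

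**Semialgebraic shapes.** Suppose that the graph of $f$ is defined by polynomial inequalities with rational coefficients. We use standard facts from [3]. The normalizing constants are algebraic, $\beta$ can be chosen algebraic, and $\psi$ is continuous and semialgebraic. The values of $f$ and $\psi$ can be computed by root isolation, which gives (C1).

A continuous semialgebraic function on a compact interval is analytic outside finitely many points. At these points it has convergent one-sided Puiseux expansions with non-negative exponents. It therefore satisfies the condition above, which gives (C2).

The Łojasiewicz inequality on $[0,2]$, together with the monotonicity of $x-f(x)$ on $[1,\infty)$, gives (C3).

This class includes piecewise polynomial shapes with rational data and the Hill shapes $x^\nu/(1+x^\nu)$ with rational $\nu>1$. Before normalization, a Hill shape has $-f''/f'\le(\nu+1)/x$, and $-f''/f'\le0$ for $x\le\beta$. It also has $f''<0$ beyond $\beta$. Hence it is smooth.

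**Logistic shapes.** Before normalization, let

$$f(x)=\frac1{1+\exp(\alpha-x)}-\frac1{1+\exp\alpha},$$

with $\alpha>0$ rational. Here $\beta=\alpha$, $-f''/f'\le1$, and $f''<0$ beyond $\beta$, so $f$ is smooth. The point $t$ is a simple root of $xf'(x)=f(x)$, which gives (C1). After normalization, $f'(0)<1$ and $f''(1)<0$, which gives (C3).

For (C2), the function $f$ is analytic. The function $\psi$ is affine for $s\ge1/4$, and for $0<s\le1/4$ it equals

$$\psi(s)=\frac{1+q}2-\frac1{1+\exp\alpha}-s\bigl(\alpha+2\log(1+q)-\log4s\bigr),\qquad q=\sqrt{1-4s}.$$

It satisfies the condition above with $Z=\{0,1/4\}$ and $\kappa=1/2$. Normalization is a linear change of variables with computable constants and preserves this condition.
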